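# How much can biquadratic Lyapunov forms gain? Sharp growth orders in data-driven LPV control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Verhoek, Eising, Dörfler and Tóth design affine state feedback for linear parameter-varying (LPV) systems from noisy, persistently exciting data. They use a linear matrix inequality (LMI) that is sufficient for a biquadratic Lyapunov form to decrease. We determine how far the decay rate it certifies can be improved by Lyapunov functions that are quadratic in the state and shared by all compatible systems, under arbitrary scheduling variation. The LMI is equivalent to the use of a constant Lyapunov matrix when the data determine the system, and is within a sharp factor $\sqrt2$ of it otherwise. Biquadratic forms themselves can do much better. Let $\nu$ be the smaller of the state and scheduling dimensions. Over polytopic scheduling sets, the largest factor they gain has order exactly $\nu^{1/3}$. This order is unchanged for globally nonnegative polynomial scheduling dependence of any fixed degree. On boxes, the order is exactly $\nu^{1/4}$, and no other scheduling dependence gains a larger order.

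## I. Introduction

Noisy data determine a set of systems, and a data-driven controller must stabilize all of them. For noise bounded by a quadratic matrix inequality (QMI), the matrix S-lemma turns this requirement into an LMI [3]. Miller and Sznaier [2] obtained such an LMI for LPV systems, with a constant Lyapunov matrix. To reduce conservatism, Verhoek, Eising, Dörfler and Tóth [1] use forms that are quadratic in both the state and the scheduling signal, which originate in continuous-time analysis [4]. They identify two relaxations in their approach. The Gram matrix of the form must be positive definite, and the decrease condition is imposed on an entire lifted space. What either relaxation costs is left open.

The closest quantitative results concern the joint spectral radius. For $n$ states, a constant Lyapunov matrix overestimates it by at most $\sqrt n$, which is tight [6], [7]. The poly-quadratic conditions of [5] overestimate it by at most $n^{1/4}$ [8]. Dual certificates that rule out such functions for a given system appear in [9]. For the advantage of biquadratic forms over constant matrices, these results give only a square-root upper bound. We show that this bound has the wrong order.

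With $\nu$ as above, our contributions are as follows.

- **C1.** The LMI of [1] and the constant-matrix test certify rates within a sharp factor $\sqrt2$ of each other. For exact data the rates coincide (Theorem 1, Proposition 1).
- **C2.** Scheduling dependence improves on either test by $O(\nu^{1/4})$ on boxes. On any polytope, globally nonnegative polynomial dependence of degree $2d$ improves on them by $O((d^2\nu)^{1/3})$ (Theorems 2 and 3).
- **C3.** Explicit systems attain both exponents with the forms of [1] (Theorem 4). Hence the worst-case factor lost by the LMI is:

| Lyapunov matrix | Box | Worst polytope |
|---|---|---|
| biquadratic form, as in [1] | $\Theta(\nu^{1/4})$ | $\Theta(\nu^{1/3})$ |
| globally nonnegative, fixed degree | $\Theta(\nu^{1/4})$ | $\Theta(\nu^{1/3})$ |
| arbitrary scheduling dependence | $\Theta(\nu^{1/4})$ | $\Theta(\nu^{1/2})$ |

The bottom right entry is essentially classical. To our knowledge, the others are new.

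Section II formulates the problem, and Section III analyzes the LMI. Section IV develops the tools for the upper bounds of Section V. Section VI gives the matching examples.

*Notation.* We write $|x|$ for the Euclidean norm, $|x|_X^2=x^\top Xx$, and $\|\cdot\|$ for the spectral norm. The unit vectors are $e_i$, and $\operatorname{sign}0=0$. All random variables take finitely many values.

## II. Preliminaries

### A. System definition

As in [1], consider

$$x_{k+1}=\mathcal AL_{p_k}x_k+Bu_k+w_k,\qquad L_p=\begin{bmatrix}1\\p\end{bmatrix}\otimes I_n .$$

Here $x_k\in\mathbb R^n$, and $p_k$ varies arbitrarily in a polytope $\mathbb P\subset\mathbb R^m$ with nonempty interior, $m\ge1$. Put $\nu=\min\{n,m\}$.

The measured vectors $(L_{p_k}x_k,u_k)$ and $x_{k+1}$ form the columns of $\Phi$ and $X_+$. We assume that the data are persistently exciting (PE), meaning that $\Phi$ has full row rank. The matrix $W$ of noise samples satisfies

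$$(W-W_0)\Theta(W-W_0)^\top\preceq\Omega,\qquad \Theta\succ0,\quad\Omega\succeq0 .$$

This is the QMI of [1, Assumption 1] after completing the square. Substituting $W=X_+-[\mathcal A\ B]\Phi$ shows that the compatible systems form a matrix ellipsoid (see [3]):

$$\Sigma=\{\hat S+E\Delta R_0:\|\Delta\|\le1\},\qquad R_0=(\Phi\Theta\Phi^\top)^{-1/2}.\tag{1}$$

Conversely, any $\hat S$, any $E$ and any $R_0\succ0$ arise from given PE data. Take $W_0=X_+-\hat S\Phi$, $\Omega=EE^\top$, and $\Theta\succ0$ with $\Phi\Theta\Phi^\top=R_0^{-2}$. We call the data *exact* if $E=0$.

Under the affine feedback $u_k=\mathcal KL_{p_k}x_k$, the matrices $M=\mathcal A+B\mathcal K$ range over a set

$$\mathcal M=\{C+E\Delta R:\|\Delta\|\le1\}.$$

We write $M(p)=ML_p$ for the closed-loop state matrix.

### B. Problem statement

A bounded, uniformly positive definite matrix function $P$ on $\mathbb P$ *certifies the rate* $\gamma>0$ if

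$$M(p)^\top P(q)M(p)\preceq\gamma^2P(p)\qquad\forall M\in\mathcal M,\ p,q\in\mathbb P.\tag{2}$$

Then $V(x,p)=x^\top P(p)x$ is multiplied by at most $\gamma^2$ in each undisturbed step. The infimum of the certified rates is denoted by

- $\gamma_{\rm c}$, for constant $P$;
- $\gamma_{\rm bq}$, for the biquadratic forms $P(p)=L_p^\top GL_p$, $G\succ0$, of [1];
- $\gamma_d$, $d\ge1$, for polynomial $P$ of degree at most $2d$ with $P(p)\succeq0$ on all of $\mathbb R^m$;
- $\gamma_\infty$, for unrestricted $P$.

The class for $d=1$ includes the nonnegative biquadratic forms that are not sums of squares [10], which [1, Remark 2] suggests exploring.

In place of (2), the test in [1] imposes

$$M^\top L_q^\top GL_qM\preceq\gamma^2G\qquad\forall M\in\mathcal M,\ q\in\mathbb P,\tag{3}$$

with $G\succ0$. Let $\gamma_{\rm LMI}$ be the infimum of such $\gamma$. All these rates depend on $\mathcal K$, and we put $\Gamma_\bullet=\inf_{\mathcal K}\gamma_\bullet$. By [1, Theorem 1 and Corollary 1], the vertex LMIs of [1], each with its own multipliers, are feasible exactly when $\Gamma_{\rm LMI}<1$.

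Replacing $G$ by $G+\varepsilon I$ shows that $G\succeq0$ may be allowed in the definition of $\gamma_{\rm bq}$, provided $P(p)\succ0$ on $\mathbb P$. Hence

$$\gamma_\infty\le\gamma_d\le\gamma_{\rm bq}\le\min\{\gamma_{\rm c},\gamma_{\rm LMI}\}.$$

We ask how large the gaps in this chain can be. Our upper bounds hold for every $\mathcal K$, and therefore also for the optimized rates $\Gamma_\bullet$.

## III. Matrix ellipsoids and the lifted LMI

The noise enters our upper bounds only through the following lemma.

**Lemma 1.** *Let $\mathcal S=\{C+E\Delta R:\|\Delta\|\le1\}$ and $F\succeq0$, and put $Y=CFC^\top+\|RFR^\top\|EE^\top$. Then $SFS^\top\preceq2Y$ for all $S\in\mathcal S$. Moreover, if $SFS^\top\preceq T$ for all $S\in\mathcal S$, then $Y\preceq T$. If $E=0$ or $R=0$, the factor 2 can be dropped.*

*Proof.* For $S_\pm=C\pm E\Delta R$,

$$\tfrac12\big(S_+FS_+^\top+S_-FS_-^\top\big)=CFC^\top+E\Delta RFR^\top\Delta^\top E^\top\preceq Y .$$

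This gives the first claim. Given a vector $f$, choose $\Delta$ of rank one so that $\Delta^\top E^\top f$ is a top eigenvector of $RFR^\top$ of length $|E^\top f|$. Then the two sides agree on $f$, which gives the second claim. The last claim is immediate. ∎

We repeatedly use that, for $X,G\succ0$,

$$M^\top XM\preceq\gamma^2G\iff MG^{-1}M^\top\preceq\gamma^2X^{-1}.\tag{4}$$

**Theorem 1.** *For every $\mathcal K$,*

$$\gamma_{\rm c}/\sqrt2\le\gamma_{\rm LMI}\le\sqrt2\,\gamma_{\rm c}.$$

*If the data are exact, then $\gamma_{\rm LMI}=\gamma_{\rm c}$.*

*Proof.* Suppose (3) holds, and put $P(q)=L_q^\top GL_q$. By (4), $MG^{-1}M^\top\preceq\gamma^2P(q)^{-1}$. Lemma 1 with $F=G^{-1}$ gives $Y$ such that

$$MG^{-1}M^\top\preceq2Y\preceq2\gamma^2P(q)^{-1}\qquad\forall M,q.$$

For $X=(2Y+\varepsilon I)^{-1}$ we obtain $M^\top XM\preceq G$. Therefore

$$M(q)^\top XM(q)\preceq P(q)\preceq(2\gamma^2+O(\varepsilon))X .$$

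Conversely, let a constant $X$ certify $\gamma$, and put $Y=C^\top XC+\|E^\top XE\|R^\top R$. Lemma 1 applied to the family $\{M^\top\}$ gives $M^\top XM\preceq2Y$. Applied to $\{L_q^\top M^\top\}$, it gives $L_q^\top YL_q\preceq\gamma^2X$. So $G=2Y+\varepsilon I$ satisfies

$$M^\top L_q^\top GL_qM\preceq(2\gamma^2+O(\varepsilon))M^\top XM\preceq(2\gamma^2+O(\varepsilon))G .$$

Let $\varepsilon\to0$. For exact data, replace $2Y$ by $Y$ in both parts. ∎

**Remark 1 (On the source of the advantage).** The vertex gains of [2] include all affine gains. Thus any advantage of [1] over [2] is at most $\sqrt2$ in rate, and it vanishes for exact data.

## IV. From scheduling-dependent to constant Lyapunov matrices

For $\mathbb Q\subseteq\mathbb P$, let $\gamma_{\rm c}(\mathbb Q)$ be the best rate that a constant matrix certifies for $\{M(q):M\in\mathcal M,\ q\in\mathbb Q\}$. By convexity, it does not change when $\mathbb Q$ is replaced by its convex hull.

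### A. Averaging

We represent each $q$ as a signed average of one random scheduling value.

**Lemma 2.** *Let $P$ certify $\gamma$, let $\pi$ be a random point of $\mathbb P$, and let $a,b\ge0$. Suppose that for each $q\in\mathbb Q$ there is a real random variable $\phi_q$ such that*

$$\mathbb E\,\phi_q=1,\qquad\mathbb E[\phi_q\pi]=q,\tag{5}$$

*and such that every function $v=V(x,\cdot)$ satisfies*

$$\mathbb E[\phi_q^2v(\pi)]\le a\,\mathbb E\,v(\pi)+b\sup_{\mathbb P}v .\tag{6}$$

*Then $\gamma_{\rm c}(\mathbb Q)^2\le(\sqrt{3a}+3b)\gamma^2$.*

*Proof.* After scaling $\mathcal M$, assume $\gamma=1$. Put

$$\bar P=\mathbb E\,P(\pi),\qquad F=\mathbb E[L_\pi P(\pi)^{-1}L_\pi^\top].$$

By (2) and (4), $MFM^\top\preceq P(p)^{-1}$ for all $M\in\mathcal M$ and $p\in\mathbb P$. Take $Y$ from Lemma 1, and take $\eta>0$ with $\eta I\preceq P(p)^{-1}$ on $\mathbb P$. Then $Z=(\frac23Y+\frac13\eta I)^{-1}$ satisfies

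$$P(p)\preceq Z,\qquad MFM^\top\preceq3Z^{-1}\qquad\forall p,M.$$

Let $q\in\mathbb Q$ and $y=M(q)x$. Since $M(\cdot)$ is affine, (5) gives $y=\mathbb E[\phi_qM(\pi)x]$. By Cauchy–Schwarz, for every $f$,

$$(f^\top y)^2\le f^\top MFM^\top f\cdot\mathbb E[\phi_q^2V(x,\pi)] .$$

Taking $f=Zy$ and using (6), we get

$$|y|_Z^2\le3a|x|_{\bar P}^2+3b|x|_Z^2 .$$

Averaging (2) over the next scheduling value gives

$$|y|_{\bar P}^2\le V(x,q)\le|x|_Z^2 .$$

Hence $X=Z+\sqrt{3a}\,\bar P$ satisfies $|y|_X^2\le(\sqrt{3a}+3b)|x|_X^2$. ∎

Conditions (5) and (6) are invariant under affine changes of the scheduling coordinates.

### B. Sparsification

To pass from $m$ to $n$, we use the case $d=4$ of [11, Theorem 3.1], applied on the span of the vectors. For finitely many $z_i\in\mathbb R^D$, there are weights $\omega_i\ge0$, at most $4D$ of them nonzero, such that

$$\sum z_iz_i^\top\preceq\sum\omega_iz_iz_i^\top\preceq9\sum z_iz_i^\top .\tag{7}$$

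**Lemma 3.** *Some nonempty set $\mathbb Q$ of at most $8n$ vertices of $\mathbb P$ satisfies $\gamma_{\rm c}\le3\gamma_{\rm c}(\mathbb Q)$.*

*Proof.* Assume $\gamma_{\rm c}>0$ and let $0<g<\gamma_{\rm c}^2$. Consider the compact convex hull of the matrices $yy^\top-gxx^\top$, where $|x|=1$, $y=M(q)x$, $M\in\mathcal M$, and $q$ is a vertex.

Suppose this hull misses the positive semidefinite cone. Strict separation then gives $X\succeq0$ with $y^\top Xy<g\,x^\top Xx$ for all these pairs. This forces $X\succ0$ and $\gamma_{\rm c}^2\le g$, a contradiction.

So there are finitely many $x_i\ne0$ and $y_i=M_i(q_i)x_i$ with $\sum y_iy_i^\top\succeq g\sum x_ix_i^\top$. Applying (7) to $z_i=(x_i,y_i)\in\mathbb R^{2n}$ gives

$$\sum\omega_iy_iy_i^\top\succeq\frac g9\sum\omega_ix_ix_i^\top\ne0 .$$

Taking the trace against any $X\succ0$ shows that $\mathbb Q=\{q_i:\omega_i>0\}$ has $\gamma_{\rm c}(\mathbb Q)^2\ge g/9$. There are finitely many sets of vertices, so we may let $g\uparrow\gamma_{\rm c}^2$. ∎

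## V. Limits of scheduling-dependent Lyapunov functions

By Theorem 1, each bound on $\gamma_{\rm c}$ below also holds for $\gamma_{\rm LMI}$, with an extra factor $\sqrt2$.

### A. Boxes

**Theorem 2.** *If $\mathbb P$ is a box, then $\gamma_{\rm c}\le12\,\nu^{1/4}\gamma_\infty$ for every $\mathcal K$.*

*Proof.* Assume $\mathbb P=[-1,1]^m$. For independent uniform signs $\epsilon_1,\dots,\epsilon_s$ with sum $T$, put

$$c_s=\mathbb E[\epsilon_1\operatorname{sign}T]=\mathbb E|T|/s .$$

Hölder's inequality gives $\mathbb E|T|\ge(\mathbb ET^2)^{3/2}(\mathbb ET^4)^{-1/2}\ge\sqrt{s/3}$. Thus $1/c_s\le\sqrt{3s}$. We make two choices in Lemma 2.

First, let $s=m$ and let $\mathbb Q$ consist of all vertices. Take

$$\pi=\epsilon,\qquad\phi_q=1+\operatorname{sign}(q^\top\epsilon)/c_s .$$

Second, let $\mathbb Q=\{q_1,\dots,q_s\}$ come from Lemma 3, so that $s\le8n$. With the sign taken entrywise, take

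$$\pi=\operatorname{sign}\Big(\sum_j\epsilon_jq_j\Big)\in\mathbb P,\qquad\phi_{q_i}=1+\epsilon_i/c_s .$$

Since the vertices have entries $\pm1$, symmetry and the definition of $c_s$ give (5) in both cases. Also $|\phi_q|\le1+\sqrt{3s}$, so (6) holds for every $P$ with $a=(1+\sqrt{3s})^2$ and $b=0$. Therefore

$$\gamma_{\rm c}(\mathbb Q)^2\le\sqrt3(1+\sqrt{3s})\gamma_\infty^2\le5\sqrt s\,\gamma_\infty^2 .$$

The first choice gives $\gamma_{\rm c}\le\sqrt5\,m^{1/4}\gamma_\infty$. The second gives $\gamma_{\rm c}\le3\sqrt5\,(8n)^{1/4}\gamma_\infty\le12n^{1/4}\gamma_\infty$. ∎

### B. General polytopes

By John's theorem for the circumscribed ellipsoid of minimal volume [12], there are affine coordinates and a random point $p$ of $\mathbb P$ such that

$$\mathbb E\,p=0,\qquad\mathbb E\,pp^\top=I,\qquad|q|^2\le m\quad\forall q\in\mathbb P.$$

In particular, $0\in\mathbb P$. In the spirit of Maurey's empirical method [13], take independent copies $p_1,\dots,p_s$ of $p$ and set

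$$\pi=\frac1s\sum_jp_j,\qquad\sigma_j=q^\top p_j,\qquad\phi_q=1+\sum_j\sigma_j .\tag{8}$$

Then (5) holds, and

$$\mathbb E\sigma_j=0,\qquad\mathbb E[\sigma_jp_j]=q,\qquad\mathbb E\sigma_j^2\le m .$$

Increasing $s$ makes $\phi_q$ larger, but it weakens the dependence of $v(\pi)$ on each sample. The exponent $1/3$ comes from balancing these effects.

We use Markov's inequality [14]: a polynomial $f$ of degree at most $D$ satisfies $\max_{[0,1]}|f'|\le2D^2\max_{[0,1]}|f|$.

**Lemma 4.** *Let $\Lambda=8d^2$ and $\Lambda^2\le s\le m$. Let $v$ be a polynomial of degree at most $2d$ that is nonnegative on $\mathbb R^m$. For every $q\in\mathbb P$, the variables (8) satisfy (6) with*

$$a=10sm,\qquad b=74\Lambda^2m/s .$$

*Proof.* Normalize so that $v\le1$ on $\mathbb P$. We estimate the diagonal and off-diagonal terms of $\mathbb E[(\sum_j\sigma_j)^2v(\pi)]$.

*Diagonal terms.* Let $c,z\in\mathbb P$. The polynomial $t\mapsto v(c+t(z-c))$ is nonnegative on $\mathbb R$. It therefore equals $|\psi(t)|^2$ for a polynomial $\psi:\mathbb R\to\mathbb R^2$ of degree at most $d$. Markov's inequality, applied in each direction of $\mathbb R^2$, gives $|\psi'|\le2d^2$ on $[0,1]$.

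Take for $c$ the mean of $p_2,\dots,p_s$, so that $\pi=c+(p_1-c)/s$. Then

$$\big|\sqrt{v(\pi)}-\sqrt{v(c)}\big|\le\eta:=\Lambda/(4s).$$

Thus $v(\pi)\le2v(c)+2\eta^2$, and the same holds with $\pi$ and $c$ exchanged. Since $c$ is independent of $p_1$,

$$\mathbb E[\sigma_1^2v(\pi)]\le m\big(2\mathbb Ev(c)+2\eta^2\big)\le m\big(4\mathbb Ev(\pi)+\Lambda^2/s^2\big).\tag{9}$$

*Off-diagonal terms.* Fix $c\in\mathbb P$ and put $h=2/s$. We claim that every polynomial $f$ of degree at most $2d$ satisfies

$$\big|\mathbb E[\sigma_1f(c+h(p_1-c))]\big|\le\theta\max_{\mathbb P}|f|,\qquad\theta:=2\Lambda h+\tfrac12\Lambda^2h^2\sqrt m .\tag{10}$$

To see this, assume $|f|\le1$ on $\mathbb P$. For $z\in\mathbb P$, the first two derivatives of $t\mapsto f(c+t(z-c))$ are bounded on $[0,1]$ by $\Lambda$ and $\Lambda^2$. Expand to first order in $h$.

- The constant term contributes $0$.
- The linear term contributes $h\nabla f(c)^\top q$. Writing $q=(q-c)-(0-c)$ bounds its modulus by $2\Lambda h$.
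- The remainder contributes at most $\frac12\Lambda^2h^2\,\mathbb E|\sigma_1|\le\frac12\Lambda^2h^2\sqrt m$.

This proves (10).

Now let $c$ be the mean of $p_3,\dots,p_s$, and condition on it. The point $\pi$ is the midpoint of $c+h(p_1-c)$ and $c+h(p_2-c)$. Define

$$f(z)=\mathbb E\Big[\sigma_2\,v\Big(\tfrac12z+\tfrac12\big(c+h(p_2-c)\big)\Big)\Big].$$

This polynomial has degree at most $2d$, and (10) gives $|f|\le\theta$ on $\mathbb P$. Applying (10) again, now to $f$, yields $|\mathbb E[\sigma_1\sigma_2v(\pi)]|\le\theta^2$. Since $\Lambda^2\le s\le m$,

$$s\theta=4\Lambda+2\Lambda^2\sqrt m/s\le6\Lambda\sqrt{m/s}.\tag{11}$$

Finally, $\phi_q^2\le2+2(\sum_j\sigma_j)^2$. There are $s$ diagonal and fewer than $s^2$ off-diagonal terms, so (9) and (11) give

$$\mathbb E[\phi_q^2v(\pi)]\le(2+8sm)\,\mathbb Ev(\pi)+74\Lambda^2m/s .\qquad∎$$

**Theorem 3.** *For every polytope $\mathbb P$, every $\mathcal K$ and every $d\ge1$,*

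$$\gamma_{\rm c}\le192\,(d^2\nu)^{1/3}\gamma_d,\qquad\gamma_{\rm c}\le15\,\nu^{1/2}\gamma_\infty .$$

*In particular, $\gamma_{\rm LMI}\le272\,\nu^{1/3}\gamma_{\rm bq}$.*

*Proof.* For $s=1$ in (8), condition (6) holds for every $P$ with $a=0$ and $b=1+m$. Hence

$$\gamma_{\rm c}^2\le3(1+m)\gamma_\infty^2 .\tag{12}$$

If $m\ge\Lambda^2$, take $s=\lceil\Lambda^{4/3}m^{1/3}\rceil$, which lies in $[\Lambda^2,m]$. Lemma 4 gives $a\le20(\Lambda m)^{4/3}$ and $b\le74(\Lambda m)^{2/3}$. By Lemma 2,

$$\gamma_{\rm c}^2\le230(\Lambda m)^{2/3}\gamma_d^2 .$$

If $m<\Lambda^2$, the same bound follows from (12), because $3(1+m)\le6(\Lambda m)^{2/3}$. In both cases,

$$\gamma_{\rm c}\le32(d^2m)^{1/3}\gamma_d .\tag{13}$$

To obtain the dependence on $n$, take $\mathbb Q$ from Lemma 3. Its convex hull has dimension at most $8n-1$. A certificate restricts to this hull, and a globally nonnegative polynomial remains so on the affine span. Apply (12) and (13) within that span; if it is a single point $q$, use the constant matrix $P(q)$. Including the factor 3 from Lemma 3 gives

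$$\gamma_{\rm c}\le3\sqrt{24n}\,\gamma_\infty,\qquad\gamma_{\rm c}\le96(8d^2n)^{1/3}\gamma_d .$$

Together with (12) and (13), these prove both bounds. The last assertion follows from Theorem 1 and $\gamma_1\le\gamma_{\rm bq}$. ∎

## VI. Examples

### A. Attaining the exponents

Let $n,m\ge2$, and let $r$ be the largest power of two not exceeding $\nu$. Let $H$ be the normalized Sylvester–Hadamard matrix of order $r$. It is symmetric and orthogonal, with entries $\pm r^{-1/2}$ and columns $h_i$.

Split $x=(\xi,\zeta)$ with $\xi\in\mathbb R^r$, and consider the system with $n-r+1$ inputs

$$\xi_{k+1}=HD(p_k)\xi_k+e_1u_k',\qquad\zeta_{k+1}=u_k'',\qquad D(p)=\operatorname{diag}\lambda(p).\tag{14}$$

We use two scheduling sets.

- *Box:* $\mathbb P=[-1,1]^m$ and $\lambda(p)=r^{-1/2}H(p_1,\dots,p_r)^\top$.
- *Simplex:* $\mathbb P=\operatorname{co}\{0,e_1,\dots,e_m\}$ and $\lambda(p)=(p_1,\dots,p_r)^\top$.

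In both cases $|\lambda(p)|\le1$, and $\lambda(\mathbb P)$ contains $0,e_1,\dots,e_r$. For $r=2$, the matrices $h_ie_i^\top$ are, up to scaling, the pair of Ando and Shih [6].

**Theorem 4.** *For each of these scheduling sets, system (14) generates exact PE data along a single trajectory. For these data, $\Gamma_{\rm LMI}=\Gamma_{\rm c}\ge1/\sqrt2$, while:*

1. *on the box, $\Gamma_{\rm bq}\le r^{-1/4}$;*
2. *on the simplex, $\Gamma_{\rm bq}\le\sqrt{3/2}\;r^{-1/3}$;*
3. *on the simplex, an affine $P(p)$ certifies the rate $\sqrt{2/r}$ with $\mathcal K=0$.*

*Thus $\Gamma_{\rm LMI}$ exceeds these three rates by factors of at least $\nu^{1/4}/3$, $\nu^{1/3}/3$ and $\nu^{1/2}/3$, respectively.*

*Proof. The data.* A step with $p=0$ and $u=0$ resets the state to zero. From zero, the inputs reach $\xi=e_1$ and every $\zeta$. From $\xi=e_1$ we reach $h_1$, and from $h_1$ we reach $r^{-1/2}h_i$ for each $i$. So the states reachable from zero contain a basis of $\mathbb R^n$.

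At each state of this basis, apply $m+1$ affinely independent scheduling values with $u=0$, resetting between experiments. Also apply each unit input at $x=0$. The resulting trajectory is PE. With $W=W_0=0$ and $\Omega=0$, the data are exact.

*The lower bound.* Suppose a constant $X$ certifies $\gamma$ for some gain, and put $Y=X^{-1}$. Let a bar denote restriction to the indices $2,\dots,r$. These rows of (14) are not affected by the input. At $\lambda=e_i$, (4) therefore gives $Y_{ii}\bar h_i\bar h_i^\top\preceq\gamma^2\bar Y$, that is,

$$Y_{ii}\,\bar h_i^\top\bar Y^{-1}\bar h_i\le\gamma^2,\qquad i=2,\dots,r.$$

Multiply these inequalities and use Hadamard's determinant inequality twice:

$$\gamma^{2(r-1)}\ge\det\bar Y\cdot\det(\bar H^\top\bar Y^{-1}\bar H)=(\det\bar H)^2=1/r .$$

The last equality is the cofactor formula for $(H^{-1})_{11}$. Since $r\le2^{r-1}$, we get $\gamma^2\ge1/2$. Theorem 1 gives $\Gamma_{\rm LMI}=\Gamma_{\rm c}$.

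*The upper bounds.* Take $\mathcal K=0$ and

$$V(x,p)=|x|^2+t^2|D(p)\xi|^2 .$$

This biquadratic form has a positive semidefinite Gram matrix and is positive definite in $x$. Write $\lambda=\lambda(p)$. The next state is $x_+=(y,0)$ with $y=HD(p)\xi$, and

$$|y|=|D(p)\xi|,\qquad\max_jy_j^2\le\frac1r\Big(\sum_i|\lambda_i\xi_i|\Big)^2 .\tag{15}$$

Since $|\lambda(q)|\le1$, every $q\in\mathbb P$ satisfies

$$V(x_+,q)\le|D(p)\xi|^2+\frac{t^2}r\Big(\sum_i|\lambda_i\xi_i|\Big)^2 .$$

On the box, the squared sum is at most $|\xi|^2$. Choosing $t^2=\sqrt r$ gives $V(x_+,q)\le r^{-1/2}V(x,p)$.

On the simplex,

$$\Big(\sum_i\lambda_i|\xi_i|\Big)^2\le\sum_i\lambda_i\xi_i^2\le\sum_i\frac{1+t^2\lambda_i^2}{2t}\,\xi_i^2\le\frac{V(x,p)}{2t}.$$

Hence $V(x_+,q)\le\big(t^{-2}+t/(2r)\big)V(x,p)$. Choosing $t=r^{1/3}$ gives the factor $\frac32r^{-2/3}$.

For item 3, take instead $V(x,p)=|x|^2+r\sum_i\lambda_i\xi_i^2$. By (15),

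$$V(x_+,q)\le|y|^2+r\max_jy_j^2\le2\sum_i\lambda_i\xi_i^2\le\frac2rV(x,p).$$

The stated ratios follow from $r>\nu/2$. ∎

Theorems 1–4 prove the table in Section I. They also bound from below the cost of requiring nonnegativity outside the scheduling set.

**Corollary 1.** *For the simplex example, $\Gamma_d$ is at least $(\nu/d^4)^{1/6}/544$ times the rate certified by the affine Lyapunov matrix. Matching that rate within a constant factor by a globally nonnegative polynomial therefore requires degree of order at least $\nu^{1/4}$.*

*Proof.* Theorems 3 and 4 give $\Gamma_d\ge\big(192\sqrt2\,(d^2\nu)^{1/3}\big)^{-1}$. The affine rate is at most $2\nu^{-1/2}$. ∎

**Remark 2 (On noise and scheduling range).**

(i) The gaps persist under small noise bounds. With $\Omega=\varepsilon I$, the lower bounds are unchanged, and the upper bounds change by $o(1)$ as $\varepsilon\to0$.

(ii) The example in [1] compares admissible scheduling ranges $\delta\mathbb P$. Since $D(p)$ is linear in $p$, all bounds on the rates in Theorem 4 scale by $\delta$. The LMI is thus infeasible for $\delta\ge\sqrt2$. Biquadratic forms certify stability for $\delta<r^{1/4}$ on the box, and for $\delta<\sqrt{2/3}\,r^{1/3}$ on the simplex.

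### B. Attaining the constant $\sqrt2$

**Proposition 1.** *With $m=1$ and $n\le2$, each of $\Gamma_{\rm LMI}/\Gamma_{\rm c}$ and $\Gamma_{\rm c}/\Gamma_{\rm LMI}$ can be arbitrarily close to $\sqrt2$.*

*Proof.* Let $\mathbb P=[0,1]$, and change the lifted coordinates so that $L_p=(1-p,\,p)^\top\otimes I_n$. We use two families $\{[M_\delta\ \ 0]:|\delta|\le1\}$ with $B=0$.

For $n=1$, take $M_\delta=[1\ \ \delta]$. Then $\gamma_{\rm c}=1$. Apply (4) to (3) at both endpoints of $\mathbb P$, and average over $\delta=\pm1$. This gives

$$\gamma^2\ge\max_iG_{ii}\cdot\operatorname{tr}G^{-1}\ge2,$$

because $G_{ii}(G^{-1})_{ii}\ge1$.

For $n=2$, take $M_\delta=(1,\delta)^\top c^\top$ with $c=(1,0,0,1)^\top$. For $G=cc^\top+\varepsilon I$,

$$M_\delta^\top L_q^\top GL_qM_\delta\preceq\big((1-q+q\delta)^2+2\varepsilon\big)cc^\top\preceq(1+2\varepsilon)G,$$

so $\gamma_{\rm LMI}\le1$. The endpoint matrices are $(1,\delta)^\top e_i^\top$. If a constant $X$ certifies $\gamma$, averaging over $\delta=\pm1$ gives $\gamma^2\ge\operatorname{tr}X\cdot\max_i(X^{-1})_{ii}\ge2$.

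Both families have the form (1) with a singular $R_0\succeq0$. Replacing $R_0$ by $(R_0^2+\eta I)^{1/2}$ gives admissible sets that contain these families and converge to them as $\eta\to0$. The lower bounds hold for every gain, since the original members have $B=0$. The upper bounds hold for $\mathcal K=0$ up to $o(1)$. ∎

## VII. Conclusions

In decay rate, the LMI of [1] stays within $\sqrt2$ of a constant Lyapunov matrix. Enforcing the decrease of its biquadratic forms exactly gains, in the worst case, a factor of order $\nu^{1/4}$ on boxes and $\nu^{1/3}$ on polytopes. Globally nonnegative polynomials of any fixed degree do not improve these orders. On a simplex, reaching $\nu^{1/2}$ requires either growing degree or giving up nonnegativity outside the scheduling set.

These statements concern affine state feedback and Lyapunov functions that are quadratic in the state and shared by all compatible systems. The constants in Theorems 2 and 3 are not optimized, and we do not claim that the dependence on $d$ is sharp.
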